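\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\pr}{\pi_{\mathrm{pr}}}
\newcommand{\pos}{\pi_{\mathrm{pos}}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

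\title{Data-Free Mixing Guarantees for Likelihood-Informed Sampling of Nonlinear Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace samplers for Bayesian inverse problems often draw the non-informed parameters from the prior. This is certified only when the Fisher information left in those parameters has a small trace. We show that, for a Gaussian prior and additive Gaussian noise, a small operator norm is enough to make these parameters tractable. Suppose that their Fisher information has trace at most $\tau$ and norm at most $c/\log\tau$ at every parameter value. Then, for most data, their conditional posterior satisfies a Poincar\'e inequality with constant $2$, up to a small remainder. Neither convexity nor second derivatives are assumed, and the posterior may have exponentially many modes. The logarithmic threshold is optimal for this inequality. It follows that the preconditioned Crank--Nicolson chain relaxes in $O(\tau\log\tau)$ steps, and that the non-informed parameters can be sampled and integrated out, from a cold start, with a number of model evaluations polynomial in $\tau$. The proof first treats test functions that are polynomials in the data, and then shows that the Langevin dynamics is slow to raise the degree.
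\end{abstract}

\section{Introduction}

Consider the recovery of a parameter $X\in\R^d$ with prior density $\pr$ from the data
\begin{equation}\label{eq:model}
 Y=G(X)+N,\qquad N\sim\mathcal N(0,I_m),
\end{equation}
where $G$ is a nonlinear forward model and the noise $N$ is independent of $X$. Given $Y=y$, the posterior density is
\[
 \pos^y(x)\propto\mathcal L^y(x)\pr(x),\qquad
 \mathcal L^y(x)=\exp\big(\langle y,G(x)\rangle-\tfrac12|G(x)|^2\big).
\]
It is in general multimodal, and Markov chain Monte Carlo (MCMC) can need exponential time to explore it \cite{BMNW}.

Likelihood-informed subspace methods \cite{CMMSS,CLM,ZCLSM,CT} confine this difficulty to a few directions. Cui and Zahm \cite{CZ} observed that the directions can be chosen before the data are seen, from the averaged Fisher information
\[
 H=\E[\mathcal I(X)],\qquad \mathcal I(x)=\nabla G(x)^\top\nabla G(x).
\]
Let the prior be standard Gaussian and let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of $H$. They proved that using the prior outside the $r$ leading eigendirections costs at most $\frac12\sum_{i>r}\lambda_i$ in Kullback--Leibler divergence, on average over $Y$; see \cite{LCLMZ} for a refinement. They also gave an exact pseudo-marginal sampler which integrates out the other directions with prior draws. Such importance sampling typically needs a number of draws exponential in the divergence \cite{CD}. The subspace must therefore grow until the \emph{sum} of the remaining eigenvalues is of order one, even when each of them is tiny.

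This leaves a basic question. Can many directions, each of them weakly informed, together make a posterior hard to sample? General mixing theory does not answer it. The dimension-independent spectral gap of the preconditioned Crank--Nicolson (pCN) chain \cite{CRSW,HSV} comes with no polynomial dependence on the likelihood. Bounds for log-Lipschitz perturbations of the prior \cite{BP} are exponential in $\sup|\nabla\log\mathcal L^y|^2$, whose mean is at least $\trace H$. Polynomial bounds use log-concavity, either globally \cite{ALPW} or near a suitable initial point \cite{NW}, or else the structure of a particular random model \cite{MW,HMRW}. The obstacle is visible in the Hessian
\[
 -\nabla^2\log\pos^y(x)=I_d+\mathcal I(x)-\sum_{k=1}^m\big(y_k-G_k(x)\big)\nabla^2G_k(x),
\]
whose last term is not controlled by the Fisher information. We show that this term is harmless for most data, however large it is, provided that $\mathcal I(x)$ is small in operator norm. To our knowledge, no earlier polynomial sampling guarantee covers arbitrary nonlinear models under a condition of this kind.

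The paper proceeds as follows. Section \ref{sec:setting} introduces the uniform bounds $\lb$ and $\tau$ on the norm and the trace of the Fisher information in the non-informed directions. Section \ref{sec:poly} contains the new argument. For any prior with a Poincar\'e inequality, it shows that a fixed observable has an exponentially small component along the slow modes of the posterior.

Section \ref{sec:poincare} gives the main theorem. For a Gaussian prior, the conditional posterior $\pi$ of the non-informed parameters satisfies
\begin{equation}\label{eq:intro}
 \Var_\pi(f)\leq2\int|\nabla f|^2\d\pi+\rho\,\osc(f)^2\quad\text{for all }f,
 \qquad\text{with}\quad \E[\rho]\leq Ce^{-c/\lb}\sum_{i>r}\lambda_i .
\end{equation}
Here $\osc(f)=\sup f-\inf f$, and $c,C$ are universal constants. The tail sum of \cite{CZ} is thus multiplied by $e^{-c/\lb}$, and the remainder is small once $\lb$ is a small multiple of $1/\log\tau$.

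In Section \ref{sec:sampling}, we use this to replace the prior draws in the exact sampler of \cite{CZ} by an unbiased estimator whose cost is $\tau^3$ up to logarithms, at fixed accuracy. For $r=0$, this samples the whole posterior in polynomial time. Section \ref{sec:examples} shows that the threshold $1/\log\tau$ is optimal for \eqref{eq:intro}, and that neither the noise model nor the uniformity of $\lb$ can be dropped.

\section{Problem setting}\label{sec:setting}

We work in whitened coordinates, so that the noise is as in \eqref{eq:model} and, except in Section \ref{sec:poly}, $\pr=\mathcal N(0,I_d)$. Let $P_r$ be any orthogonal projector of rank $r\geq0$ chosen independently of the data. Write $P_\perp=I_d-P_r$, $x_r=P_rx$ and $x_\perp=P_\perp x$.

\begin{assumption}[Weakly informed complement]\label{assu:main}
The map $G$ is locally Lipschitz, and there are $0<\lb\leq1$ and $\tau\geq1$ such that, for almost every $x$,
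\[
 P_\perp\mathcal I(x)P_\perp\preceq\lb I_d
 \qquad\text{and}\qquad \trace\big(P_\perp\mathcal I(x)\big)\leq\tau .
\]
\end{assumption}

The first condition says that $G$ is $\sqrt{\lb}$-Lipschitz in $x_\perp$. It implies the second with $\tau=\max\{1,\lb\min(m,d)\}$. For the projector of \cite{CZ} we have $\trace(P_\perp H)=\sum_{i>r}\lambda_i\leq\tau$ and $\lambda_{r+1}\leq\lb$. If $G$ is linear, the first condition is exactly $\lambda_{r+1}\leq\lb$.

We denote the conditional posterior and the parameter-reduced likelihood by
\[
 \pi^{x_r,y}(x_\perp)=\pos^y(x_\perp|x_r),\qquad
 \mathcal L^{*,y}(x_r)=\int\mathcal L^y(x_r+x_\perp)\pr(x_\perp)\,\d x_\perp .
\]
Our goal is to sample the former and to estimate the latter. As in \cite{CZ}, errors are averaged over the law of $(X,Y)$ defined by the prior and \eqref{eq:model}. Conditionally on $X_r=x_r$, the pair $(X_\perp,Y)$ follows a model of the same form, with forward map $G(x_r+\cdot)$. Statements about $\pi^{x_r,y}$ thus reduce to the case $r=0$.

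Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\section{Relaxation via polynomials in the data}\label{sec:poly}

In this section $r=0$, and the prior need not be Gaussian.

\begin{assumption}[Poincar\'e prior]\label{assu:poincare}
The density $\pr$ is positive and continuous, and $\Var_{\pr}(f)\leq\int|\nabla f|^2\d\pr$ for all $f\in H^1(\pr)$. The map $G$ is $\sqrt{\lb}$-Lipschitz.
\end{assumption}

A prior with Poincar\'e constant $\kappa$ reduces to this case by a rescaling, which replaces $\lb$ by $\kappa\lb$. This covers the product Laplace law of the coefficients of a Besov-$\mathcal B^s_{11}$ prior.

Let $\|\cdot\|$ be the norm of the space $L^2$ of the joint law of $(X,Y)$. For $F(x,y)\in L^2$, let $DF$ be the distributional gradient in $x$ at fixed $y$, with domain $\mathcal D=\{F\in L^2:DF\in L^2\}$. The operator $D$ is closed and densely defined.

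\subsection{Polynomial test functions}

A Poincar\'e inequality valid for almost all $y$ would bound $\E[\Var(F|Y)]$ by $\|DF\|^2$ for every $F$. This can fail, because $F$ may select the worst data set and the worst bottleneck. A polynomial of moderate degree cannot make such a selection.

\begin{proposition}\label{prop:poly}
Let Assumption \ref{assu:poincare} hold. Let $F\in\mathcal D$ be a polynomial in $y$ of degree at most $J$, with coefficients depending on $x$. If $\lb J<1$, there is a polynomial $p$ on $\R^m$ of degree at most $J$ such that
\[
 \E[\Var(F|Y)]^{1/2}\leq\|F-p(Y)\|\leq\frac{\|DF\|}{1-\sqrt{\lb J}} .
\]
\end{proposition}

\begin{proof}
We use the coordinates $(x,\nu)$ with $\nu=y-G(x)$, in which the joint law is a product. If $\partial_x$ denotes the gradient at fixed $\nu$, then
\begin{equation}\label{eq:chain}
 \partial_x=D+\nabla G(x)^\top\nabla_\nu .
\end{equation}
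By the Poincar\'e inequality, $G(X)$ has moments of all orders. The linear map $p\mapsto\E[p(G(X)+\cdot)]$ preserves the terms of highest degree, so it is a bijection on the polynomials of degree at most $J$. We can therefore choose $p$ such that $g=F-p(Y)$ satisfies $\E[g|N]=0$.

The function $g$ has degree at most $J$ in $\nu$, so its Hermite expansion gives $\|\nabla_\nu g\|\leq\sqrt J\|g\|$. Moreover $Dg=DF$. The Poincar\'e inequality of the prior, applied at fixed $\nu$, now yields
\[
 \|g\|\leq\|\partial_xg\|\leq\|DF\|+\sqrt{\lb J}\,\|g\| .\qedhere
\]
\end{proof}

The deconvolution used here is the classical construction of Appell polynomials. These also appear in recent work on the Poincar\'e constant of log-concave measures \cite{BK}.

\subsection{Slow modes of the Langevin dynamics}

Let $\mathcal A=D^*D$. At each fixed $y$, the operator $e^{-t\mathcal A}$ acts as the Langevin semigroup of $\pos^y$. The kernel of $\mathcal A$ consists of the functions of $y$. For $0<\eta<1$, let $\mathsf S_\eta$ be the spectral projector of $\mathcal A$ on $(0,1-\eta]$. Its range contains the modes that relax more slowly than those of the prior, and in particular all metastable modes.

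\begin{theorem}\label{thm:slow}
Let Assumption \ref{assu:poincare} hold, and let $F\in L^2$ be affine in $y$. Then
\begin{equation}\label{eq:slow}
 \|\mathsf S_\eta F\|^2\leq330\exp\Big(-\frac{\eta^3}{16\lb}\Big)\|F\|^2 .
\end{equation}
In addition, for each integer $1\leq J\leq1/(16\lb)$ there is a polynomial $p$ of degree less than $J$ such that
\begin{equation}\label{eq:lowdegree}
 \big\|\E[F|Y]-p(Y)\big\|\leq11e^{-J/2}\|F\| .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:slow}.
\end{proof}

The proof shows that $e^{-t\mathcal A}F$ stays close to a polynomial in $y$ for long enough to relax by Proposition \ref{prop:poly}. For this we use the exponential weights of Davies \cite{Dav}, with the Hermite degree in place of a distance.

\begin{remark}[Quantities of interest]
Let $f\in L^2(\pr)$ and let $(X_t)$ be the stationary Langevin process of $\pos^Y$. Taking $\eta=1/2$ in \eqref{eq:slow} gives
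\[
 \E\big[\Cov(f(X_0),f(X_t)\,|\,Y)\big]\leq\big(e^{-t/2}+330e^{-1/(128\lb)}\big)\Var_{\pr}(f).
\]
This bound involves neither $d$, $m$ nor $\trace H$. By \eqref{eq:lowdegree}, the posterior mean of $f$ is also close to a polynomial in the data, whose coefficients solve an offline least-squares problem. In the terminology of \cite{SW}, low-degree estimators nearly attain the Bayes risk in every such model.
\end{remark}

\section{Poincar\'e inequality for typical data}\label{sec:poincare}

We return to the Gaussian prior. Theorem \ref{thm:slow} concerns observables with a simple dependence on the data, whereas the location of a bottleneck may depend on the data in an arbitrary way. The posterior covariance links the two.

\subsection{Posterior covariance}

\begin{proposition}\label{prop:cov}
Let $\pr=\mathcal N(0,I_d)$ and let $G$ be $\sqrt{\lb}$-Lipschitz. For $0<\eta<1$,
\[
 \E\Big[\Big(\|\Cov(X|Y)\|_{\rm op}-\frac1{1-\eta}\Big)_+\Big]
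 \leq\frac{330}{\eta^2}\exp\Big(-\frac{\eta^3}{16\lb}\Big)\trace H .
\]
\end{proposition}

\begin{proof}
Let $v(y)$ be a measurable unit leading eigenvector of $\Cov(X|Y=y)$ when the leading eigenvalue exceeds $1/(1-\eta)$, and let $v(y)=0$ otherwise. Put $F=\langle v(y),x\rangle$, so that $DF=v$. The spectral theorem gives
\[
 \E[\Var(F|Y)]-\frac{\|DF\|^2}{1-\eta}\leq\|\mathsf S_\eta F\|^2,
\]
and the left-hand side is the expectation to be bounded. Multiplication by a bounded function of $y$ commutes with $D$, and hence with $\mathsf S_\eta$. Thus $\mathsf S_\eta F=\sum_iv_i\mathsf S_\eta x_i$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coords}
 \|\mathsf S_\eta F\|^2\leq\sum_{i=1}^d\|\mathsf S_\eta x_i\|^2 .
\end{equation}
Let $s=\nabla G(x)^\top(y-G(x))$ be the score. Integration by parts shows that $\mathcal Ax_i=x_i-s_i$, so that $\eta\|\mathsf S_\eta x_i\|\leq\|\mathsf S_\eta s_i\|$. Since $s_i$ is affine in $y$ and $\|s_i\|^2=H_{ii}$, the result follows from \eqref{eq:slow}.
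\end{proof}

\subsection{Arbitrary test functions}

Observing $X$ directly in additional Gaussian noise shrinks the prior, and therefore shrinks $\lb$ after rescaling. Proposition \ref{prop:cov} thus controls the covariance along the whole stochastic localization process \cite{Eld,CE}. Following the scheme of Huang, Mohanty, Rajaraman and Wu \cite{HMRW}, we convert this control into a weak Poincar\'e inequality \cite{RW}.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption \ref{assu:main}, there is a measurable function $\rho\geq0$ with
\[
 \E[\rho(X_r,Y)]\leq Ce^{-c/\lb}\trace(P_\perp H)
\]
such that, for every $(x_r,y)$ and every bounded $C^1$ function $f$ with bounded gradient,
\begin{equation}\label{eq:main}
 \Var_{\pi^{x_r,y}}(f)\leq2\int|\nabla f|^2\,\d\pi^{x_r,y}+\rho(x_r,y)\osc(f)^2 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

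For $0<\varepsilon<1$, put $\Lambda=\log(e\tau/\varepsilon)$. If $\lb\leq c/\Lambda$, then Markov's inequality gives $\rho\leq\varepsilon$ with probability at least $1-\varepsilon$. This condition allows $\trace H$ to be of order $d/\log d$, in which case the posterior can be almost singular with respect to the prior.

The argument also applies to a chain that uses no derivatives. The pCN proposal with step $0<h\leq1$ is
\begin{equation}\label{eq:pcn}
 x_\perp^\dagger=(1-h)x_\perp+\sqrt{h(2-h)}\,\xi,\qquad\xi\sim\mathcal N(0,P_\perp),
\end{equation}
and it is accepted with probability $\min\{1,\mathcal L^y(x_r+x_\perp^\dagger)/\mathcal L^y(x_r+x_\perp)\}$. Let $K$ be the lazy kernel, which attempts this move with probability $1/2$ and otherwise stays in place.

\begin{theorem}\label{thm:pcn}
Let Assumption \ref{assu:main} hold and let $0<h\leq1/(5\tau)$. There is a measurable function $\rho_h\geq0$ with
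\begin{equation}\label{eq:rhoh}
 \E[\rho_h(X_r,Y)]\leq\frac Ch\big(e^{-c/\lb}+e^{-c/(h\tau)}\big)
\end{equation}
such that, for every bounded measurable $f$ and every integer $T\geq0$,
\[
 \Var_{\pi^{x_r,y}}(K^Tf)\leq e^{-hT/12}\Var_{\pi^{x_r,y}}(f)+\rho_h(x_r,y)\osc(f)^2 .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:pcn}.
\end{proof}

For $\lb\leq c/\Lambda$ and $h=c/(\tau\Lambda)$, the remainder has mean at most $\varepsilon$ and the relaxation time is $O(\tau\Lambda)$.

\begin{remark}[Rare violations of the bounds]
Suppose that $G$ agrees with a map satisfying Assumption \ref{assu:main} outside a set of prior probability $\delta$. The two joint laws are then within $\delta$ in total variation, and the two conditional posteriors are within $2\delta$ on average. The variance and the pCN Dirichlet form change by at most $C\osc(f)^2$ times the distance between the posteriors. Since $\rho_h$ may be capped at $1$ in \eqref{eq:pcnWPI}, Theorem \ref{thm:pcn} remains true with $C\delta/h$ added to \eqref{eq:rhoh}.
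\end{remark}

\section{Sampling from the exact posterior}\label{sec:sampling}

\subsection{Sequential estimation of the parameter-reduced likelihood}

Theorem \ref{thm:pcn} describes relaxation near equilibrium. To start from the prior, we need a path of intermediate distributions to which the theorem applies. Powers of the likelihood are unsuitable, since they do not match the law of the data. We instead split the observation into $n$ noisier ones and assimilate them in turn. A similar device is used for linear measurements in \cite{XGP}.

Algorithm \ref{alg:seq} is a sequential Monte Carlo method \cite{DDJ} along this path. Each stage applies the averaging and resampling steps of \cite[Section 6.1]{CZ} to one piece of the data. The use of sequential Monte Carlo for the inactive variables has been proposed before \cite{RE}; the contribution here is the bound on its cost.

\begin{algorithm}[h]
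\SetKwInput{Requires}{Requires}
\SetKwInput{Returns}{Return}
\Requires{$x_r$, data $y$, and integers $n,M,T\geq1$.}
Draw independent $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,I_m)$, with average $\bar\zeta$, and set $y_k=y/n+(\zeta_k-\bar\zeta)/\sqrt n$.\\
Set $\ell_k(z)=\exp\big(\langle y_k,G(x_r+z)\rangle-|G(x_r+z)|^2/(2n)\big)$ and $\pi_k(z)\propto\ell_1(z)\cdots\ell_k(z)\pr(z)$.\\
Let $K_k$ be the lazy pCN kernel for $\pi_k$ with step $h=1/n$.\\
Draw $z_0\sim\mathcal N(0,P_\perp)$ and set $\widehat L_0=1$.\\
\For{$k=1,\dots,n$}{
 Run $M$ independent chains for $T$ steps of $K_{k-1}$ from $z_{k-1}$, ending at $z^{(1)},\dots,z^{(M)}$.\\
 Set $\widehat L_k=\widehat L_{k-1}\cdot\frac1M\sum_i\ell_k(z^{(i)})$.\\
 Set $z_k=z^{(i)}$ with probability proportional to $\ell_k(z^{(i)})$.
}
\Returns{$(z,\widehat L)=(z_n,\widehat L_n)$.}
\caption{Sampling and integrating out the non-informed parameters.}
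\label{alg:seq}
\end{algorithm}

\begin{theorem}\label{thm:seq}
Let Assumption \ref{assu:main} hold.
\begin{enumerate}
\item[(i)] For all inputs of Algorithm \ref{alg:seq} and all measurable $g\geq0$,
\[
 \E[\widehat L\,g(z)]=\mathcal L^{*,y}(x_r)\int g\,\d\pi^{x_r,y}.
\]
\item[(ii)] There is a universal constant $C_0$ with the following property. Let $0<\varepsilon<1$ and $\Lambda=\log(e\tau/\varepsilon)$, and suppose that $\lb\leq1/(C_0\Lambda)$. Take
\[
 n=\lceil C_0\tau\Lambda\rceil,\qquad T=\lceil C_0n\Lambda\rceil,\qquad M=\lceil16n/\varepsilon^2\rceil .
\]
On input $(X_r,Y)$, the algorithm uses $O(\tau^3\Lambda^4\varepsilon^{-2})$ evaluations of $G$ and satisfies
\[
 \E\Big|\frac{\widehat L}{\mathcal L^{*,Y}(X_r)}-1\Big|\leq\varepsilon,
 \qquad
 \E\big[\TV\big(\mathrm{law}(z|X_r,Y),\pi^{X_r,Y}\big)\big]\leq\frac\varepsilon2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:seq}.
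\end{proof}

For $r=0$, the theorem gives a posterior sample and the model evidence at polynomial cost for \emph{every} forward model whose Lipschitz constant is at most $c/\sqrt{\log(ed/\varepsilon)}$.

\subsection{Sampling the informed parameters}

Fix a proposal density $q$ on $\mathrm{Im}(P_r)$. We call \emph{ideal chain} the Metropolis--Hastings chain for the marginal posterior $\pos^y(x_r)\propto\mathcal L^{*,y}(x_r)\pr(x_r)$. The pseudo-marginal chain \cite{AR} runs Algorithm \ref{alg:seq} at its initial point and at each proposal. It stores the output $(z,\widehat L)$ with the current state, and uses $\widehat L$ in place of $\mathcal L^{*,y}$ in the acceptance ratio.

\begin{proposition}\label{prop:pm}
Assume the hypotheses and the parameter choices of Theorem \ref{thm:seq}(ii).
\begin{enumerate}
\item[(i)] The pseudo-marginal chain has an invariant law under which $x_r+z\sim\pos^y$ exactly. Suppose that the initial $x_r$ has density at most $B\pos^y(x_r)$, for a constant $B$. Let $\delta_k(y)$ be the total variation error of the ideal chain after $k$ steps. Then the law $\mu_k^y$ of $x_r+z$ after $k$ pseudo-marginal steps satisfies
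\[
 \E[\TV(\mu_k^Y,\pos^Y)]\leq\E[\delta_k(Y)]+(4k+1)B\varepsilon .
\]
\item[(ii)] Let $I_r$ be the mutual information between $X_r$ and $Y$, and let $R\geq2\varepsilon^{-1}e^{(I_r+1)/\varepsilon}$. Run Algorithm \ref{alg:seq} independently at $R$ prior draws of $x_r$, and select one of the points $x_r+z$ with probability proportional to $\widehat L$. The law $\mu^y$ of the selected point satisfies $\E[\TV(\mu^Y,\pos^Y)]\leq3\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:pm}.
\end{proof}

Part (ii) needs no mixing assumption in the subspace. Efroimovich's inequality \cite{ALPC} gives $I_r\leq\frac r2\log(1+\trace(P_rH)/r)$. At fixed accuracy, the cost is therefore exponential only in the information carried by the $r$ informed directions, and it is polynomial in $\tau$.

\begin{example}[Choice of the rank]
Suppose that $\mathcal I(x)\preceq\bar H$ for all $x$, where $\bar H$ has eigenvalues $\sigma^{-2}i^{-a}$ with $a>0$, and let $P_r$ be its leading eigenprojector. At fixed accuracy, Theorem \ref{thm:seq} applies with $r=O((\sigma^{-2}\log d)^{1/a})$. For $a\leq1$, the tail sum of $\bar H$ is bounded only when $r$ is proportional to $d$.
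\end{example}

\section{Examples: limits of the guarantees}\label{sec:examples}

In this section $r=0$ and the prior is standard Gaussian. We begin with
\[
 G(x)=\sqrt{\lb}\,(|x_1|,\dots,|x_d|),\qquad0<\lb\leq1,
\]
for which $\trace H=\lb d$. The posterior is a product, with factors proportional to
\begin{equation}\label{eq:factor}
 \exp\Big(-\frac{1+\lb}2(|x_i|-a_i)^2\Big),\qquad a_i=\frac{\sqrt{\lb}\,y_i}{1+\lb}.
\end{equation}
Each factor with $y_i>0$ is bimodal. Thus the posterior typically has exponentially many modes, including in the range $\lb\leq c/\log d$ where Theorem \ref{thm:main} has a small remainder. The next result shows that this range is optimal up to the constant.

\begin{proposition}\label{prop:sharp}
Suppose that $\lb\log d\geq16$. With probability tending to one as $d\to\infty$, there is a smooth Lipschitz function $f:\R^d\to[-1,1]$ such that
\[
 \Var_{\pos^Y}(f)\geq1-2d^{-\lb/32},\qquad\int|\nabla f|^2\d\pos^Y\leq8d^{-\lb/32}.
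\]
In particular, \eqref{eq:main} forces $\rho\geq1/8$ on this event once $\lb\log d$ exceeds a universal constant.
\end{proposition}

\begin{proof}
With probability tending to one, some $i$ has $Y_i\geq N_i\geq\sqrt{\log d}$. Then $a_i\geq\frac12\sqrt{\lb\log d}\geq2$. By \eqref{eq:factor}, the variable $|x_i|$ is a Gaussian with mean $a_i$ and variance at most one, conditioned to be positive. Hence
\[
 \pos^Y(|x_i|\leq1)\leq2e^{-(a_i-1)^2/2}\leq2e^{-a_i^2/8}\leq2d^{-\lb/32}.
\]
Take $f(x)=\phi(x_i)$, where $\phi$ is smooth, odd and nondecreasing, $\phi=1$ on $[1,\infty)$, and $\phi'\leq2$. Its posterior mean is zero by symmetry, and both bounds follow.
\end{proof}

\begin{example}[Other likelihoods]
Let $Y=\pm\sqrt{\lb}X+N$ with an unobserved uniform random sign. The Fisher information is at most $\lb I_d$, which is its value when the sign is observed. The posterior is an equal mixture of two Gaussians with covariance $I_d/(1+\lb)$ and means $\pm\sqrt{\lb}\,y/(1+\lb)$. The means are at distance of order $\sqrt{\lb d}$, so there is a bottleneck as soon as $\lb\gg1/d$. Theorem \ref{thm:main} is therefore not a consequence of the Fisher information bound alone.
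\end{example}

\begin{example}[Averaged bounds]
Choose $t$ with $\P(|X_1|>t)=1/d$, and let $G_i(x)=d^{1/4}(|x_i|-t)_+$. Then $H=d^{-1/2}I_d$. With probability bounded away from zero, some $Y_i$ lies in $[d^{1/4}/(2t),d^{1/4}]$. The posterior of that coordinate is even, and gives mass at most $d^Ce^{-\sqrt d/(8t^2)}$ to $[-t,t]$. Since $t^2\leq2\log d$, this is a severe bottleneck. Hence $\lb$ cannot be replaced by the largest eigenvalue of $H$.
\end{example}

\begin{remark}[Large constants]
The model $G(x)=\beta x^{\otimes3}/|x|^2$ satisfies $\mathcal I(x)\preceq3\beta^2I_d$. It is the spiked tensor model with signal strength about $\beta\sqrt d$. For a large constant $\beta$, a posterior sample is correlated with $X$ \cite{RM}, whereas polynomial-time recovery is conjectured to need a strength of order $d^{3/4}$. We thus do not expect Theorem \ref{thm:seq} to extend to large constant Fisher information.
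\end{remark}

\section{Conclusion}

We have shown that the Fisher information certifies, before any data are observed, that a large set of parameters can be sampled efficiently even when its posterior is far from the prior. The certificate is a bound on the operator norm, and the trace enters it only through a logarithm. The informed subspace of an exact sampler therefore only needs to contain the directions that are individually well informed.

The results have three limitations. They are averages over data generated by the model. The constants are far from optimized, so they describe a scaling and do not give a numerical rule for truncation. Finally, the logarithm is necessary for a dimension-free Poincar\'e constant, but Proposition \ref{prop:sharp} only exhibits a polynomial slowdown. We do not know whether sampling remains polynomial when $\lb$ is a small constant.

\appendix

\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}

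\paragraph{Step 1: Hermite decomposition.}
We use the coordinates $(x,\nu)$ of \eqref{eq:chain} and write $\gamma=\mathcal N(0,I_m)$. Let $Q_j$ be the orthogonal projector on Hermite degree $j$ in $\nu$, acting componentwise on vectors. The operator $\mathsf B=\nabla G^\top\nabla_\nu$ lowers the degree by one, and
\[
 \|\mathsf BQ_{\leq J}f\|\leq\theta\|Q_{\leq J}f\|,\qquad\theta=\sqrt{\lb J}.
\]
The change of coordinates is bi-Lipschitz and preserves Lebesgue measure. Hence, for $f,V\in L^2$, the relation $Df=V$ holds if and only if
\[
 \int V\phi\,q\;\d x\,\d\gamma=-\int f\,\big[q\nabla\phi+\phi\,\nabla G^\top(\nu q-\nabla q)\big]\,\d x\,\d\gamma
\]
for all $\phi\in C_c^\infty(\R^d)$ and $q\in C_c^\infty(\R^m)$. Both sides are continuous in $q\in H^1(\gamma)$, where $C_c^\infty$ and the polynomials are both dense. We may thus test with Hermite polynomials instead. It follows that $Df=V$ if and only if
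\[
 Q_jV=\partial_xQ_jf-\mathsf BQ_{j+1}f\qquad\text{for all }j\geq0 .
\]
This also justifies \eqref{eq:chain} for functions of finite degree. If $(w_j)$ is constant for $j\geq J$, we conclude that $\mathsf W=\sum_jw_jQ_j$ preserves $\mathcal D$ and satisfies
\begin{equation}\label{eq:comm}
 D\mathsf Wf=\mathsf WDf+\sum_{j=1}^J(w_{j-1}-w_j)\mathsf BQ_jf .
\end{equation}

\paragraph{Step 2: truncation.}
Fix $J\geq1$ with $\theta<1$, and let $\mathcal P$ be the space of polynomials in $y$ of degree less than $J$, with constant coefficients. For $f\in\mathcal D$, identity \eqref{eq:comm} gives $DQ_{<J}f=Q_{<J}Df+\mathsf BQ_Jf$. Applying Proposition \ref{prop:poly} to $Q_{<J}f$, we get
\begin{equation}\label{eq:trunc}
 \dist(f,\mathcal P)\leq\|Q_{\ge J}f\|+\frac{\|Df\|+\theta\|Q_Jf\|}{1-\theta}
 \leq\frac{\|Df\|+\|Q_{\geq J}f\|}{1-\theta}.
\end{equation}

\paragraph{Step 3: growth of the degree.}
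Normalize $\|F\|=1$ and put $f_t=e^{-t\mathcal A}F$. Take $w_j=e^{\min(j,J)}$. For $t>0$, set $g=\mathsf Wf_t$ and $b=\mathsf BQ_{\leq J}g$. By \eqref{eq:comm},
\[
 \mathsf WD\mathsf W^{-1}g=Dg+(1-e^{-1})b,\qquad
 \mathsf W^{-1}D\mathsf Wg=Dg-(e-1)b .
\]
Therefore
\begin{align*}
 -\frac12\frac{\d}{\d t}\|g\|^2
 &=\langle Df_t,D\mathsf W^2f_t\rangle
 =\big\langle Dg+(1-e^{-1})b,\;Dg-(e-1)b\big\rangle\\
 &=\|Dg-(\cosh1-1)b\|^2-(\sinh1)^2\|b\|^2
 \;\geq\;-1.4\,\theta^2\|g\|^2 .
\end{align*}
Since $F$ has degree at most one, $\|\mathsf WF\|\leq e$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:leak}
 \|Q_{\geq J}f_t\|\leq e^{-J}\|\mathsf Wf_t\|\leq\omega(t):=e^{1-J+1.4\theta^2t}.
\end{equation}

\paragraph{Step 4: relaxation.}
Let $v(t)=\|f_t-\E[F|Y]\|$. As $\E[f_t|Y]=\E[F|Y]$, we have $v(t)\leq\dist(f_t,\mathcal P)$. Thus \eqref{eq:trunc} and \eqref{eq:leak} yield $\|Df_t\|\geq(1-\theta)v-\omega$, and so
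\[
 vv'=-\|Df_t\|^2\leq-(1-\theta)^2v^2+2\omega v .
\]
The function $v$ is either positive or identically zero, and $\omega$ is increasing. Consequently
\[
 v(t)\leq e^{-(1-\theta)^2t}+\frac{2\,\omega(t)}{(1-\theta)^2}.
\]
Suppose that $\theta\leq\eta/4$ with $0<\eta\leq1$. Then $(1-\theta)^2\geq1-\eta/2$, $1.4\theta^2\leq\eta/2$ and $2e(1-\theta)^{-2}\leq10$. At time $t=J$ we obtain
\begin{equation}\label{eq:vJ}
 v(J)\leq11e^{-(1-\eta/2)J}.
\end{equation}
The spectral theorem gives $v(J)\geq e^{-(1-\eta)J}\|\mathsf S_\eta F\|$, so $\|\mathsf S_\eta F\|^2\leq121e^{-\eta J}$. This bound is trivially true for $J=0$. Choosing $J=\lfloor\eta^2/(16\lb)\rfloor$ proves \eqref{eq:slow}, because $121e<330$.

For \eqref{eq:lowdegree} we have $\theta\leq1/4$, so \eqref{eq:vJ} holds with $\eta=1$. By the spectral theorem, $\|Df_{J+1}\|\leq(2e)^{-1/2}v(J)\leq5e^{-J/2}$. Also $\omega(J+1)\leq3e^{-J/2}$. Conditional expectation given $Y$ is a contraction that fixes $\mathcal P$, so \eqref{eq:trunc} gives
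\[
 \dist(\E[F|Y],\mathcal P)\leq\dist(f_{J+1},\mathcal P)\leq\tfrac43(5+3)e^{-J/2}\leq11e^{-J/2}.
\]

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By conditioning on $X_r$, we may assume $r=0$. Let $Z_u=uX+\beta_u$ for $u\geq0$, where $\beta$ is a standard Brownian motion independent of $(X,Y)$, and write $h=1/(1+u)$. Set $A_u=\Cov(X|Y,Z_u)$ and
\[
 a(u)=h+\tfrac19h^{7/6},\qquad
 \chi_u(y)=\E\big[(\|A_u\|_{\rm op}-a(u))_+\,\big|\,Y=y\big].
\]
Given $Z_u$, we have $X=hZ_u+\sqrt h\,\xi$ with $\xi$ standard Gaussian and independent of $N$. The forward map $\xi\mapsto G(hZ_u+\sqrt h\,\xi)$ is $\sqrt{h\lb}$-Lipschitz, and the trace of its Fisher information has overall mean $h\trace H$. Apply Proposition \ref{prop:cov} to this map with $\eta=h^{1/6}/10$. Since $h/(1-\eta)\leq a(u)$, we find
\begin{equation}\label{eq:excess}
 \E[\chi_u(Y)]\leq33000\,h^{5/3}e^{-b\sqrt{1+u}}\trace H,\qquad b=\frac1{16000\,\lb}.
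\end{equation}

Now fix $y$, take $X\sim\pos^y$, and let $f$ be bounded and measurable. Put $V(u)=\E[\Var(f(X)|Z_u)]$. The martingale $\E[f(X)|Z_u]$ has quadratic variation rate $|\Cov(f(X),X|Z_u)|^2$; this is the basic identity of stochastic localization \cite{Eld,CE}. The Cauchy--Schwarz inequality and the bound $\Var(f)\leq\osc(f)^2/4$ give
\[
 V'(u)\geq-\E\big[\|A_u\|_{\rm op}\Var(f(X)|Z_u)\big]
 \geq-a(u)V(u)-\tfrac14\chi_u(y)\osc(f)^2 .
\]
The integrating factor satisfies $\exp\int_0^ua\leq e^{2/3}(1+u)\leq2(1+u)$. Hence, for all $u\geq0$,
\begin{equation}\label{eq:local}
 \Var_{\pos^y}(f)\leq2(1+u)V(u)+\rho(y)\osc(f)^2,\qquad
 \rho(y)=\frac12\int_0^\infty(1+s)\chi_s(y)\,\d s .
\end{equation}
Note that $\rho$ does not depend on $f$. By \eqref{eq:excess} and $\lb\leq1$,
\[
 \E[\rho(Y)]\leq33000\,(b^{-1}+b^{-2})e^{-b}\trace H\leq Ce^{-c/\lb}\trace H .
\]
Finally, $V(u)\leq\E[(f(X)-f(Z_u/u))^2]$, and $Z_u/u-X$ is an independent $\mathcal N(0,I_d/u)$ vector. If $f$ is $C^1$ with bounded gradient, dominated convergence gives
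\[
 \limsup_{u\to\infty}\,(1+u)V(u)\leq\int|\nabla f|^2\d\pos^y .
\]
Together with \eqref{eq:local}, this proves \eqref{eq:main}.

\section{Proof of Theorem \ref{thm:pcn}}\label{app:pcn}

The following estimate is used here and in Appendix \ref{app:seq}.

\begin{lemma}\label{lem:density}
Let $X\sim\mu$ and $Y=g(X)+N$, where $g\in L^2(\mu)$ and $N$ is an independent standard Gaussian. Let $w^y$ be the density of the posterior with respect to $\mu$, and put $\Delta(x)^2=\int|g(x)-g(x')|^2\mu(\d x')$. For $0<a\leq1$,
\[
 \P(w^Y(X)>e)\leq\P(\Delta(X)^2>a)+e^{-1/(8a)} .
\]
\end{lemma}

\begin{proof}
Jensen's inequality, applied to the normalizing constant, gives
\[
 \log w^Y(X)\leq\langle N,g(X)-\mu(g)\rangle+\tfrac12\Delta(X)^2 .
\]
Given $X$, the first term is a centered Gaussian with variance at most $\Delta(X)^2$. When $\Delta(X)^2\leq a$, the event $w^Y(X)>e$ forces this term to exceed $1/2$.
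\end{proof}

Again we assume $r=0$. Fix $y$ and take $u=1/h-1$. Put $\mu_Z=\mathcal N(hZ_u,hI_d)$. The law of $X$ given $Y=y$ and $Z_u$ is $w\mu_Z$, where $w\propto\mathcal L^y$. Drawing $Z_u$ given $X=x$, and then $x^\dagger\sim\mu_Z$, produces exactly the proposal \eqref{eq:pcn}. The Dirichlet form of the non-lazy pCN chain is therefore
\[
 \mathcal E(f)=\frac12\,\E\Big[\iint(f(x)-f(x'))^2\min\{w(x),w(x')\}\,\mu_Z(\d x)\mu_Z(\d x')\,\Big|\,Y=y\Big].
\]
The quantity $V(u)$ is given by the same formula, with $w(x)w(x')$ in place of the minimum. When both factors are at most $e$, their product is at most $e$ times their minimum. Hence
\[
 V(u)\leq e\,\mathcal E(f)+\P(w(X)>e\,|\,Y=y)\osc(f)^2 .
\]
Substituting in \eqref{eq:local} gives
\begin{equation}\label{eq:pcnWPI}
 \Var_{\pos^y}(f)\leq\frac6h\,\mathcal E(f)+\rho_h(y)\osc(f)^2,\qquad
 \rho_h(y)=\rho(y)+\frac2h\,\P(w(X)>e\,|\,Y=y).
\end{equation}

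We now average over $Y$. Under $\mu_Z$, the variable $U=|G-\mu_Z(G)|$ has second moment at most $h\tau$, by the Gaussian Poincar\'e inequality. Gaussian concentration gives $\mu_Z(U>2\sqrt{h\tau})\leq e^{-\tau/(2\lb)}$. Since $\Delta^2=U^2+\mu_Z(U^2)$, Lemma \ref{lem:density} with $\mu=\mu_Z$ and $a=5h\tau$ yields
\[
 \P(w(X)>e)\leq e^{-\tau/(2\lb)}+e^{-1/(40h\tau)} .
\]
As $\tau\geq1$ and $\trace H\leq\tau\leq1/h$, this proves \eqref{eq:rhoh}.

The lazy kernel satisfies $0\preceq K\preceq I$ on $L^2(\pos^y)$, so that
\[
 \Var(f)-\Var(Kf)\geq\tfrac12\mathcal E(f)\geq\frac h{12}\big(\Var(f)-\rho_h\osc(f)^2\big).
\]
Since $K$ does not increase the oscillation, the result follows by iteration.

\section{Proof of Theorem \ref{thm:seq}}\label{app:seq}

We condition on $X_r$ and omit it from the notation.

\paragraph{Step 1: unbiasedness.}
Fix $y_1,\dots,y_n$. They sum to $y$, so $\ell_1\cdots\ell_n=\mathcal L^y$. Define
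\[
 w_k=\frac{\d\pi_k}{\d\pi_{k-1}},\qquad
 W_k=\frac{\widehat L_k}{\int\ell_1\cdots\ell_k\,\d\pr},\qquad
 \widehat w_k=\frac1M\sum_{i=1}^Mw_k(z^{(i)}),
\]
so that $W_k=W_{k-1}\widehat w_k$. The selection rule gives
\[
 \E[W_kg(z_k)]=\E\big[W_{k-1}\,K_{k-1}^T(w_kg)(z_{k-1})\big].
\]
Since $K_{k-1}$ preserves $\pi_{k-1}$, induction shows that
\begin{equation}\label{eq:weighted}
 \E[W_kg(z_k)]=\pi_k(g),\qquad0\leq k\leq n .
\end{equation}
The case $k=n$ proves (i).

\paragraph{Step 2: accumulation of errors.}
Let $\psi_k(z)=1-\E[\sqrt{\widehat w_k}\,|\,z_{k-1}=z]$. By the Cauchy--Schwarz inequality and \eqref{eq:weighted},
\begin{equation}\label{eq:telescope}
 \E\sqrt{W_{k-1}}-\E\sqrt{W_k}
 =\E\big[\sqrt{W_{k-1}}\,\psi_k(z_{k-1})\big]\leq\|(\psi_k)_+\|_{L^2(\pi_{k-1})} .
\end{equation}
Put $\tilde w_k=\min(w_k,e)$ and $b_k=K_{k-1}^T\tilde w_k-1$, so that $|b_k|\leq e-1$. Given $z_{k-1}$, the average of the $\tilde w_k(z^{(i)})$ is at most $\widehat w_k$, has mean $1+b_k$, and has variance at most $e^2/(4M)$. The inequality $\sqrt s\geq1+\frac12(s-1)-\frac12(s-1)^2$, valid for $s\geq0$, therefore gives $\psi_k\leq\frac32|b_k|+1/M$. Moreover, $0\leq1-\pi_{k-1}(\tilde w_k)\leq\pi_k(w_k>e)$. Summing \eqref{eq:telescope}, we obtain
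\begin{equation}\label{eq:sum}
 1-\E\sqrt{W_n}\leq\frac nM+\frac32\sum_{k=1}^n
 \Big(\Var_{\pi_{k-1}}(K_{k-1}^T\tilde w_k)^{1/2}+\pi_k(w_k>e)\Big).
\end{equation}

\paragraph{Step 3: averaging over the data.}
When $y=Y$, the pieces satisfy
\[
 \sqrt n\,Y_k=G(X)/\sqrt n+N_k,\qquad N_k=N/\sqrt n+\zeta_k-\bar\zeta .
\]
A covariance computation shows that the $N_k$ are independent standard Gaussian vectors. Hence $\pi_k$ is the law of $X$ given $Y_1,\dots,Y_k$. It is also the posterior of a model \eqref{eq:model} with forward map $\sqrt{k/n}\,G$, which satisfies Assumption \ref{assu:main}. Taking $C_0\geq18$, we can apply Theorem \ref{thm:pcn} with $h=1/n$ to get
\begin{equation}\label{eq:mix}
 \E\big[\Var_{\pi_{k-1}}(K_{k-1}^T\tilde w_k)^{1/2}\big]
 \leq Ce^{-T/(24n)}+C\sqrt n\,\big(e^{-c/\lb}+e^{-cn/\tau}\big).
\end{equation}

Next, $\E[\pi_k(w_k>e)]=\P(w_k(X)>e)$. Let $U=|G(X)-\E G(X)|$ and $\bar U^2=\E[U^2|Y_1,\dots,Y_{k-1}]$. Gaussian concentration gives $\P(U>\sqrt\tau+t)\leq e^{-t^2/(2\lb)}$. Consequently $\P(U>2\sqrt\tau)\leq e^{-1/(2\lb)}$ and
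\[
 \P(\bar U^2>5\tau)\leq\frac{\E(U^2-4\tau)_+}\tau
 \leq\frac1\tau\int_{\sqrt\tau}^\infty4t\,e^{-t^2/(2\lb)}\,\d t\leq4e^{-1/(2\lb)} .
\]
Apply Lemma \ref{lem:density} conditionally on $Y_1,\dots,Y_{k-1}$, with $\mu=\pi_{k-1}$, $g=G/\sqrt n$ and $a=18\tau/n$. Since $\Delta(X)^2\leq(U+\bar U)^2/n$ and $(2+\sqrt5)^2<18$, we find
\begin{equation}\label{eq:ratio}
 \E[\pi_k(w_k>e)]\leq5e^{-1/(2\lb)}+e^{-n/(144\tau)} .
\end{equation}

\paragraph{Step 4: conclusion.}
With the stated parameters, \eqref{eq:sum}--\eqref{eq:ratio} give
\[
 1-\E\sqrt{W_n}\leq\varepsilon^2/16+Cn^{3/2}e^{-cC_0\Lambda},
\]
where $c$ and $C$ do not depend on $C_0$. We have $\Lambda\geq1$, $n\leq2C_0e^{2\Lambda}$ and $\varepsilon\geq e^{-\Lambda}$. The right-hand side is thus at most $\varepsilon^2/8$ for a large enough universal $C_0$. Since $\E W_n=1$,
\[
 \E|W_n-1|\leq\|\sqrt{W_n}-1\|_2\,\|\sqrt{W_n}+1\|_2
 \leq2\sqrt{2(1-\E\sqrt{W_n})}\leq\varepsilon .
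\]
By (i), reweighting the law of $z$ by $W_n$ gives the conditional posterior. The expected total variation error is therefore at most $\frac12\E|W_n-1|$. The algorithm evaluates $G$ at most $1+nMT$ times.

\section{Proof of Proposition \ref{prop:pm}}\label{app:pm}

Fix $y$ and write $W=\widehat L/\mathcal L^{*,y}(x_r)$. Let $\epsilon(y)$ be the mean of $|W-1|$ when $x_r$ follows the marginal posterior. Theorem \ref{thm:seq} states that $\E[\epsilon(Y)]\leq\varepsilon$.

\paragraph{Part (i).}
The pseudo-marginal chain is a Metropolis--Hastings chain whose target is proportional to $\pr(x_r)\,\widehat L\;\mathrm{law}(z,\widehat L\,|\,x_r,y)$. By Theorem \ref{thm:seq}(i), $x_r+z\sim\pos^y$ under this target.

Now run the ideal chain, and attach an independent output $(z,W)$ of Algorithm \ref{alg:seq} to its initial point and to each proposal. These outputs do not affect its moves. Drive the pseudo-marginal chain with the same proposals, outputs and uniform variables until the first disagreement. If $\alpha$ is the ideal Hastings ratio, then considering the cases $W<1/2$ and $W\geq1/2$ separately gives
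\[
 \big|\min(1,\alpha W^\dagger/W)-\min(1,\alpha)\big|
 \leq2|W-1|+2\min(1,\alpha)\,|W^\dagger-1| .
\]
At every step, the density of the ideal chain is at most $B\pos^y(x_r)$. The same bound holds for the subprobability density of its accepted proposals. Each step therefore causes a first disagreement with probability at most $4B\epsilon(y)$. Replacing the final attached $z$ by an exact conditional draw costs at most $B\epsilon(y)$ in total variation. The remaining error is $\delta_k(y)$, and averaging over $y$ proves the claim.

\paragraph{Part (ii).}
Let $p=\pos^y(x_r)/\pr(x_r)$. The weights $\omega_i=p(x_r^{(i)})W^{(i)}$ are independent, have mean one, and are proportional to the estimates $\widehat L$. For a measurable set $A$, let $1_A$ indicate that the first candidate lies in $A$. Then $\E[\omega_11_A]=\pos^y(A)$. By symmetry and Jensen's inequality,
\[
 \mu^y(A)=\E\Big[\frac{R\,\omega_11_A}{\omega_1+\dots+\omega_R}\Big]
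 \geq\E\Big[\frac{R\,\omega_11_A}{\omega_1+R}\Big].
\]
Thus $\TV(\mu^y,\pos^y)\leq\E[\omega_1\min(1,\omega_1/R)]$. We split this expectation according to whether $W>2$. Using $W1_{W>2}\leq2(W-1)_+$ and $\E[W|x_r]=1$, we obtain
\[
 \TV(\mu^y,\pos^y)\leq\epsilon(y)+\int\min(1,2p/R)\,\d\pos^y
 \leq\epsilon(y)+\varepsilon+\pos^y\big(\log p>(I_r+1)/\varepsilon\big).
\]
Under the joint law, $\E[\log p]=I_r$ and $\E[(\log p)_+]\leq I_r+1/e$. By Markov's inequality, the last term has mean at most $\varepsilon$. This proves (ii).

\end{document}
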